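# Debiasing Turn-Taking under Minimum Separation: The Largest Rate of a 1-Avoidance Coupling

Claude

*Autonomous unpublished manuscript*

## Abstract

In a 1-avoidance coupling, $k$ walkers take turns at a site that holds one walker, and the visits of each walker form an i.i.d. Bernoulli($p$) sequence. Angel, Holroyd, Martin, Wilson and Winkler asked for the largest possible rate $p_k$, and the published bounds differ by a constant factor. This paper treats the visits as a participation process with a minimum separation and removes the bias that the separation creates. We prove that $1/p_k=k+\log k+\Theta(1)$. For unequal rates, we determine the feasible region up to an error of the order of the largest rate. We then vary the separation, which is one round in the original problem. For a separation of $\alpha\in(0,1]$ rounds, the optimal reciprocal rate is $\alpha k+(\theta(\alpha)+o(1))\log k$, where $\theta(\alpha)=1/a$ if $\alpha$ is rational with denominator $a$, and $\theta(\alpha)=0$ if $\alpha$ is irrational.

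## 1 Introduction

Several users of a shared resource may each want to access it at unpredictable times without ever colliding. Avoidance couplings [1] formalize this requirement. A number of random walkers move one at a time in a fixed cyclic order, and their moves may be correlated in any way that leaves the law of each trajectory intact. The simplest version has one protected site, which each of $k$ walkers must occupy according to an i.i.d. Bernoulli($p$) sequence. This is a *1-avoidance coupling*. Problem 6 in [1, Section 9] asks for the largest $p$ for which one exists. We denote it by $p_k$.

The constructions in [1] give $1/p_k\le 4k$, and $1/p_k\le 2k$ when $k$ is a power of two. Bates and Sauermann [2] proved that $p_k(1+p_k\log(1/p_k))\le 1/k$, which gives $1/p_k\ge k+\log k-o(1)$. These results leave even the leading constant open. Appendix A discusses further related work.

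A similar constraint arises in federated learning. Sun, Zhang, Xu, Joshi, Sharma and Wei [7] study clients that must respect a *minimum separation* between participations. They regard cyclic participation as one extreme of a range of separations, and they cancel bias by weighting with inverse participation counts. We use the first idea, though none of their theorems. The protected site is a client that must rest for one round after each use, so 1-avoidance is also the extreme case of a range of problems. The bias is harder to remove here, because every pattern of visits must have exactly the right probability. We therefore build nearly cyclic schedules in which many walkers share one pattern, and weight each schedule by the inverse of the number of walkers sharing it.

Our contributions are as follows.

1. We determine $1/p_k$ up to an additive constant: $k+\log k+0.148-o(1)\le 1/p_k\le k+\log k+15000$. The Bates–Sauermann bound is thus sharp in its first two terms, but not in its constant term.
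2. We allow each walker its own rate. We give a necessary condition and a sufficient condition that differ only by a constant multiple of the largest rate.
3. We find the second-order term for every separation $\alpha\in(0,1]$. Its coefficient is Thomae's function of $\alpha$, so the logarithmic loss occurs exactly at rational separations.

**Notations:** Logarithms are natural. We write $\{z\}=z-\lfloor z\rfloor$, and $G \bmod h$ for the remainder in $[0,h)$. A Bernoulli($p$) set contains each element of its ground set independently with probability $p$. The *gaps* of a finite subset of a circle are the lengths of the arcs between consecutive points.

## 2 Problem formulation

There are $k\ge2$ walkers $j=0,\dots,k-1$ and rounds $t=0,1,\dots$. The turn of walker $j$ in round $t$ takes place at time $t+j/k$. A *schedule* is a random family of sets of rounds $A_0,\dots,A_{k-1}$. We call $A_j$ the *pattern* of walker $j$. The *points* of the schedule are the times $t+j/k$ with $t\in A_j$.

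**Definition 1.** A schedule has *minimum separation* $\alpha\in(0,1]$ if any two of its points are at distance at least $\alpha$. A vector of positive rates $\mathbf p=(p^0,\dots,p^{k-1})$ is *$\alpha$-feasible* if there is such a schedule in which each $A_j$ is a Bernoulli($p^j$) set. We write $p_k(\alpha)$ for the supremum of the $\alpha$-feasible common rates.

When a vector of rates is under discussion, we write its entries as $\rho_j=p^j$ to keep them distinct from powers and from $p_k$.

Separation $1$ says that each round contains at most one walker, and that walker $j$ in round $t$ is never followed by a walker $i<j$ in round $t+1$. This is the definition of 1-avoidance [2, Definition 3.1], so $p_k=p_k(1)$. No larger separation is possible, since a Bernoulli set contains consecutive rounds. Counting points gives $1/p_k(\alpha)\ge\alpha k$, and any excess over $\alpha k$ is due to idle time.

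## 3 Returns and unavoidable idle time

In this section we show that the Bernoulli law forces the site to be idle. A *return* is a pair of successive points of the same walker, and its *lag* is their distance, which is an integer.

For example, let $\alpha=1$ and list the walker in each round, with $\square$ for an empty round. The list
$$1,\ 2,\ 3,\ \square,\ 1,\ 2,\ 3,\ 4,\ 5,\ \dots$$
has three returns of lag $4$ and one empty round. In the same way, one empty round can serve $m-1$ returns of lag $m$. With rates near $1/k$, each lag $m\ll k$ must occur about once in $k$ rounds. This suggests about $\log k$ empty rounds in every $k$.

Bates and Sauermann proved that no arrangement does better. The next lemma extends their inequality to rational separations (see Appendix C for the proofs in this section).

**Lemma 1.** Let $\alpha=b/a\le 1$ with $a,b$ positive integers, and let $z_0<\dots<z_M$ be consecutive points of a schedule with minimum separation $\alpha$. Then
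$$\sum\frac{\alpha}{m+b}\le a\,(z_M-z_0-M\alpha),$$
where the sum is over the returns among these points with lag $m>b$.

Define
$$\Phi(\mathbf p)=\sum_j \rho_j+\sum_j \rho_j^2\log\frac1{\rho_j},\qquad c_0=\int_1^\infty e^{-x}\Big(1-\frac1x\Big)dx=0.148\ldots$$

**Theorem 1.**

1. If $\mathbf p$ is $1$-feasible, then $\Phi(\mathbf p)\le1$.
2. $1/p_k\ge k+\log k+c_0-o(1)$.
3. If $\alpha=b/a$ in lowest terms, then $1/p_k(\alpha)\ge \alpha k+\frac1a\log k-O_\alpha(1)$.

Parts 1 and 2 follow quickly from the main lemma of [2]. The main work of this paper is to construct schedules that match these bounds.

## 4 Debiased schedules and their rates

We first reduce the problem to a finite one. A *$B$-block with rates $\mathbf p$* is a schedule on $B$ rounds in which each $A_j$ is a Bernoulli($\rho_j$) set. Independent blocks cannot simply be concatenated, since they may conflict at the boundary. An empty round between blocks removes the conflict but biases every walker. The next lemma corrects this bias (see Appendix D for the proof).

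**Lemma 2.** Let $T\ge10$ be an integer with $\sum_j\rho_j\le T$ and $\max_j\rho_j\le 1/(100T)$. Suppose that for every integer $B\in[T,3T]$ there is a $B$-block with minimum separation $\alpha$ and rates $(1+8/T)\mathbf p$. Then $\mathbf p$ is $\alpha$-feasible.

Now let $\alpha=1$, and arrange the rounds of a block in a cycle $\mathbb Z_B$. Walker $j$ must receive the pattern $S\subseteq\mathbb Z_B$ with probability
$$P_j(S)=\rho_j^{|S|}(1-\rho_j)^{B-|S|}.$$
The total demand for $S$ is $W(S)=\sum_jP_j(S)$. For each $S$ with $|S|\ge2$, Appendix E constructs a *template*. This is a set of times with separation $1$ that contains $N(S)$ translates of $S$ and wastes little time between them. Algorithm 1 mixes the templates.

> **Algorithm 1** Debiased block for minimum separation $1$
>
> **Input:** rates $\mathbf p$, length $B$.
>
> 1. Select at most one set $S$ with $|S|\ge2$, choosing $S$ with probability $w(S)=W(S)/N(S)$.
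> 2. If $S$ is selected, shift its template at random and assign it to walkers, so that each translate goes to walker $j$ with probability $P_j(S)/W(S)$. Fill the long empty stretches with unused walkers.
> 3. If no set is selected, sample walkers according to their remaining deficit of one-point patterns, and list them in increasing order.
> 4. Rotate the rounds by a uniform element of $\mathbb Z_B$.

The weights $w(S)$ give every pattern with at least two points its exact probability. Step 3 does the same for one-point patterns, provided that enough rounds remain. The following proposition says when they do (see Appendix E for the remaining proofs in this section).

**Proposition 1.** Let $B\ge10$, $\delta\ge\max_j\rho_j$ and $B\delta\le1/200$. If
$$\sum_j\rho_j+\log\frac1\delta\,\sum_j\rho_j^2+\frac2B\le1,\tag{1}$$
then there is a $B$-block with minimum separation $1$ and rates $\mathbf p$.

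Combining it with Lemma 2 gives our main result.

**Theorem 2.** If $\Phi(\mathbf p)+15000\max_j\rho_j\le1$, then $\mathbf p$ is $1$-feasible.

**Corollary 1.** The largest rate of a 1-avoidance coupling of $k$ walkers satisfies
$$k+\log k+c_0-o(1)\ \le\ \frac1{p_k}\ \le\ k+\log k+15000 .$$

Equivalently, $p_k=1/k-(\log k)/k^2-\Theta(1/k^2)$. Theorem 2 makes no assumption on the number of walkers, their order, or the ratios between their rates. Part 2 of Theorem 1 shows that its term $15000\max_j\rho_j$ cannot be replaced by $o(\max_j\rho_j)$. We have not tried to optimize the constant.

## 5 The influence of the minimum separation

We next ask whether the logarithmic loss persists at smaller separations. Let $\theta(\alpha)=1/a$ if $\alpha=b/a$ in lowest terms, and let $\theta(\alpha)=0$ if $\alpha$ is irrational (see Appendix F for the proof of the following theorem).

**Theorem 3.** For every fixed $\alpha\in(0,1]$, as $k\to\infty$,
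$$\frac1{p_k(\alpha)}=\alpha k+\big(\theta(\alpha)+o(1)\big)\log k .$$

To see why arithmetic matters, note that the idle time inside a return of lag $m$ is congruent to $m$ modulo $\alpha$. Returns with very different lags can be nested, and the outer one then reuses the idle time of the inner one. If $\alpha$ is irrational, the integers are dense modulo $\alpha$, so each further level of nesting can be made almost free. If $\alpha=b/a$, the possible residues are the multiples of $1/a$, and the proof of Lemma 1 shows that each level costs a full step of $1/a$.

## 6 Conclusion

We studied 1-avoidance as a participation process with a minimum separation. Reweighting nearly cyclic schedules gives exactly Bernoulli patterns at a reciprocal rate within an additive constant of the optimum. The method also handles unequal rates and every smaller separation. We do not determine $p_k$ exactly, we do not know whether $1/p_k-k-\log k$ converges, and our couplings are not claimed to be Markovian.

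## A Related work

**Avoidance couplings.** Angel et al. [1] introduced 1-avoidance in order to add a vertex to an avoidance coupling on a complete graph with loops. Feldheim [3] proved the corresponding monotonicity without loops. The lower bounds on $p_k$ in [1] come from observing one vertex in a coupling on the whole graph. We construct the one-site process directly, which is what allows unequal rates and other separations.

The closest earlier work is [2]. The idea of charging idle time to returns with harmonic weights is due to Bates and Sauermann. The random order in our proof of Lemma 1 replaces their argument of deleting one symbol at a time.

**Finitely dependent processes.** Shearer's measure [6] for the $(k-1)$st power of a path is a random set of integers with gaps at least $k$, in which sites at mutual distance at least $k$ are independent. It exists up to density $(k-1)^{k-1}/k^k$, and so gives $1/p_k\le ek$, which still loses a constant factor. The treatment of erasures in Appendix D is an elementary case of domination by product measures [4].

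## B Preliminaries

We use two standard facts.

**Lemma 3 (systematic sampling [5]).** Let $\pi_j\in[0,1]$ have sum at most an integer $n$. There is a random set of size at most $n$ that contains each $j$ with probability $\pi_j$. Its size is exactly $n$ if the sum is $n$.

*Proof.* Lay half-open intervals of lengths $\pi_j$ end to end, and select those that meet $U+\mathbb Z$, where $U$ is uniform on $[0,1)$. ∎

**Lemma 4 (thinning).** Suppose that a schedule has minimum separation $\alpha$, and that each $A_j$ can be coupled to contain a Bernoulli($\rho_j$) set. Then $\mathbf p$ is $\alpha$-feasible. Moreover, two exchangeable random subsets of a finite set can be coupled to be nested if their sizes are stochastically ordered.

*Proof.* For each $j$, sample the Bernoulli subset from its conditional law given $A_j$. Deleting points preserves separation. For the second claim, couple the sizes monotonically and take initial segments of one uniform ordering. ∎

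## C Proofs of Lemma 1 and Theorem 1

### C.1 Proof of Lemma 1

The sequence $y_i=az_i-bi$ is nondecreasing. A return with indices $(i,i')$ and lag $m$ has *gain* $y_{i'}-y_i=am-b(i'-i)$, which is a nonnegative integer. Call the return *long* if $m>b$.

If $y_{i+a}=y_i$, then $z_{i+a}=z_i+b$ belongs to the same walker as $z_i$. Hence
$$y_{i+a}>y_i\quad\text{whenever a long return starts at } i \text{ and } i+a\le M.\tag{2}$$
A long return with gain zero would have $i'-i=am/b>a$, contradicting (2). So every long return has gain at least $1$.

Order the walkers uniformly at random. *Select* a long return $(i,i')$ if its walker comes first among the walkers of the points with indices in $[i-a,i')\cap[0,M]$. Since $i'-i\le m/\alpha$, this has probability at least $1/(m/\alpha+a)=\alpha/(m+b)$.

Suppose that $(i,i')$ and $(l,l')$ are selected and $i<l<i'$. Their walkers differ, and the walker of $i$ precedes that of $l$. Therefore neither $i$ nor $i'$ lies in $[l-a,l']$. It follows that $i<l-a$ and $l'<i'$, and (2) gives $y_l>y_i$.

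Thus any two selected returns are nested or have disjoint interiors. The gain of a selected return strictly exceeds the total gain of the maximal selected returns properly inside it. Gains are integers, so by induction the gain of a selected return is at least the number of selected returns it contains, itself included. The total number selected is therefore at most $y_M-y_0$. Taking expectations proves the lemma. ∎

### C.2 Proof of Theorem 1

By the law of large numbers, walker $j$ almost surely has $\rho_j$ points per round and $\rho_j^2(1-\rho_j)^{m-1}$ returns of lag $m$ per round. In each limit below we first keep finitely many lags and then let their number grow.

For $\alpha=1$, write an initial segment of the schedule as a word in the walkers and $\square$. Give a return the weight $1/c$ if $c\ge1$ distinct symbols lie strictly between its endpoints, and weight $0$ if none do. Lemma 3.4 of [2] states that the total weight is at most the number of symbols $\square$. A return of lag $l+1$ has $c\le\min(l,k)$, so
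$$1-\sum_j\rho_j\ \ge\ \sum_j\rho_j^2\sum_{l\ge1}\frac{(1-\rho_j)^l}{\min(l,k)}.$$
Since $\sum_{l\ge1}(1-p)^l/l=\log(1/p)$, part 1 follows.

For a common rate $p$, the same inequality reads
$$\frac1p-k\ \ge\ kp\Big(\log\frac1p+\sum_{l>k}(1-p)^l\Big(\frac1k-\frac1l\Big)\Big).$$
We may assume $k\le 1/p\le k+2\log k$. Then $kp=1-O(\log k/k)$, and the last sum is a Riemann sum that converges to $c_0$. This proves part 2.

For part 3, Lemma 1 gives
$$a(1-\alpha kp)\ \ge\ \alpha kp^2\sum_{m>b}\frac{(1-p)^{m-1}}{m+b}\ \ge\ \alpha kp^2\Big(\log\frac1p-\sum_{l\le2b}\frac1l\Big).$$
We may assume $\alpha k\le1/p\le\alpha k+\log k$, so that $\alpha kp=1-O_\alpha(\log k/k)$. Dividing by $ap$ completes the proof. ∎

## D Proof of Lemma 2

We construct the schedule on all integer rounds and then restrict it. Put $\kappa=1+8/T$, and call $[iT,(i+1)T)$ the $i$th *period*.

**Cuts.** In each even period, independently choose one uniform round and leave it empty. Between consecutive chosen rounds there are at least $T$ and at most $3T$ rounds. Fill these intervals with independent blocks. The result has minimum separation $\alpha$.

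Given the cuts, the pattern of walker $j$ is a Bernoulli($\kappa\rho_j$) subset of the other rounds. Its restrictions to the periods are therefore independent and exchangeable, and each has size stochastically at least $\mathrm{Bin}(T-1,\kappa\rho_j)$.

**Requests.** The cuts make very dense patterns too rare. To restore them, let walker $j$ *request* each period independently with probability $\zeta_j=2(T\rho_j)^{T/2}$. Add all rounds of its requested periods to its pattern. Then *erase* its pattern in period $i$ if another walker requests one of the periods $i-1,i,i+1$.

Separation is preserved. Two surviving points at distance less than $\alpha$ would belong to different walkers and to equal or adjacent periods. Neither could have been added by a request, since the other would then have been erased. Both would thus come from the blocks, which is impossible.

**Erasures.** Fix $j$, and let $E_i$ indicate that another walker requests period $i$. These variables are i.i.d. and independent of the pattern of $j$ before erasure. Write their mean as $\xi^3$. Since $T\rho_l\le1/100$ for all $l$ and $T\ge10$,
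$$\xi^3\le\sum_l\zeta_l\le 2T^2\,10^{2-T}\le(3T)^{-3}.$$
Represent $E_i$ as a product $E_i^-E_i^0E_i^+$ of independent Bernoulli($\xi$) variables. The indicator of erasure in period $i$ is at most $\max(E_{i-1}^+,E_i^0,E_{i+1}^-)$. These maxima are independent and have mean at most $1/T$.

Write $p=\rho_j$. The final pattern of $j$ thus contains a set whose restrictions to the periods are independent and exchangeable, with sizes $Y$ satisfying
$$\mathbb P(Y\ge r)\ge\Big(1-\frac1T\Big)\max\big\{\zeta_j,\ \mathbb P(\mathrm{Bin}(T-1,\kappa p)\ge r)\big\},\qquad1\le r\le T.\tag{3}$$

**Comparison.** By Lemma 4, it suffices to show that the right side of (3) is at least $\mathbb P(\mathrm{Bin}(T,p)\ge r)$. For $r\ge T/2$, this probability is at most $(Tp)^r\le\zeta_j/2$.

For $1\le r<T/2$, use the identity
$$\mathbb P(\mathrm{Bin}(n,p)\ge r)=r\binom nr\int_0^px^{r-1}(1-x)^{n-r}\,dx .$$
Rescaling the variable by $\kappa$ gives
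$$\frac{\mathbb P(\mathrm{Bin}(T-1,\kappa p)\ge r)}{\mathbb P(\mathrm{Bin}(T,p)\ge r)}\ \ge\ \Big(1-\frac rT\Big)\kappa^r\min_{0\le x\le p}\Big(\frac{1-\kappa x}{1-x}\Big)^T .$$
Here $(1-r/T)\kappa^r\ge(1-r/T)(1+8r/T)\ge1+3/T$, and the minimum is at least $1-16p\ge1-1/T$. Finally, $(1+3/T)(1-1/T)^2\ge1$ for $T\ge10$. ∎

## E Analysis of Algorithm 1

### E.1 Templates

Fix $S\subseteq\mathbb Z_B$ with $r=|S|\ge2$. Let $d\le D$ be its two smallest gaps. Put $f(1)=0$ and $f(d)=1/(d-1)$ for $d\ge2$. The *cost* of a finite subset of $\mathbb R/B\mathbb Z$ with all gaps at least $1$ is the sum of $\min(2,G-1)$ over its gaps $G$.

**Lemma 5.** For every $\varepsilon\in(0,1]$ there is a subset of $\mathbb R/B\mathbb Z$ with all gaps at least $1$ and the following properties.

1. It is a disjoint union of $N$ translates of $S$ and at most $3rN$ single points. We call these sets its *classes*.
2. The fractional parts of different classes are at distance at least $\varepsilon$ in $\mathbb R/\mathbb Z$.
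3. $1/N\le12/D+6r\varepsilon$.
4. Its cost is at most $Nf(d)+3r$.

*Proof.* Let $\ell=\max\{1,\lfloor\min(D/2,\,1/(r\varepsilon))\rfloor\}$, so that $1/\ell\le4/D+2r\varepsilon$. If $\ell=1$, take $S$ itself, with $N=1$ and cost at most $2r$.

Otherwise $2\ell\le D$ and $\ell r\varepsilon\le1$. List $S$ cyclically as $x_0,\dots,x_{r-1}$ with $x_1-x_0=d$, and put $h=1+r\varepsilon$. Define $\Theta\subseteq\{0,\dots,\ell-1\}$ as follows. If $d=1$, it consists of the even $i$. If $d\ge2$, it consists of the $i$ with $i\bmod(2d-1)\le d-2$. In both cases $N=|\Theta|\ge\ell/3$, which gives property 3. The classes are
$$S+ih\quad(i\in\Theta),\qquad\qquad \{x_s+ih+s\varepsilon\}\quad(0\le i<\ell,\ i\notin\Theta,\ 2\le s<r).$$
There are at most $r\ell\le3rN$ single points. The fractional parts of the classes are distinct multiples of $\varepsilon$ in $[0,1-\varepsilon]$. This proves properties 1 and 2.

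The points arising from $x_0$ and $x_1$ lie in $[x_0,x_1+\ell)$. For $s\ge2$, those arising from $x_s$ lie in $[x_s,x_s+\ell)$. These $r-1$ arcs are separated by at least $D-\ell\ge1$, and the gaps between them cost at most $2(r-1)$. Each arc with $s\ge2$ contains $\ell$ points with gaps at least $h-s\varepsilon>1$, so it costs at most $1$.

It remains to treat the first arc. If $d=1$, its gaps alternate between $1$ and $1+2r\varepsilon$, and it costs at most $1$.

If $d\ge2$, then $\Theta$ consists of runs of $n\le d-1$ consecutive integers, with $n=d-1$ except possibly in the last run. Each run produces $n$ points from $x_0$, followed by $n$ points from $x_1$, both with spacing $h$. The gap between the two copies is $d-(n-1)h\ge d-n\ge1$. The gap before the next run is $(d+1)h-d>1$.

Each run except the last accounts for $2d-2$ gaps of total length $(2d-1)h$, and so costs at most $1+(2d-1)r\varepsilon$. The last run costs at most $2+2(n-1)r\varepsilon$. The first arc therefore costs at most $N/(d-1)+2+2\ell r\varepsilon\le Nf(d)+4$. Adding the contributions gives
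$$Nf(d)+4+(r-2)+2(r-1)=Nf(d)+3r.\qquad∎$$

### E.2 Proof of Proposition 1

Put $\sigma=\sum_j\rho_j$, $V=\sum_j\rho_j^2$ and $\lambda=B\delta$. We may assume $\sigma\ge1/2$. Otherwise, append walkers with rates at most $\delta$ until $\sigma=1/2$, and delete them at the end. Condition (1) still holds, since $V\le\delta\le1/2000$ and $B\ge10$.

We arrange walkers on $\mathbb Z_B$ with at most one in each round and no decrease between consecutive rounds. Cutting the cycle open then gives minimum separation $1$. Sums over $S$ range over sets with $|S|\ge2$. For each such $S$, take the template of Lemma 5 with $\varepsilon=\max_jP_j(S)/W(S)$.

**Step 1 is well defined.** For $|S|=r$ we have $W(S)\le\delta^{r-1}$, so
$$w(S)\le\frac{12\,\delta^{r-1}}{D(S)}+6r\delta^r .$$
We claim that $\sum_{|S|=r}1/D(S)\le(r-1)B^{r-1}$. For $r=2$ this follows from $D\ge B/2$. For $r\ge3$, the set $S$ is determined by $x_0$, the values $d\le D$, the position of a gap $D$ among the other $r-1$ gaps, and $r-3$ further gaps. The claim then follows from $\sum_{1\le d\le D\le B}1/D=B$. Hence
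$$\sum_S|S|\,w(S)\le\frac{24\lambda}{(1-\lambda)^3}+12\lambda^2e^\lambda\le25\lambda\le\frac18 .\tag{4}$$
In particular, $Q=\sum_Sw(S)\le1/16$.

**Step 2.** Suppose that $S$ is selected. Partition $[0,1)$ into consecutive half-open intervals of lengths $P_j(S)/W(S)$, in increasing order of $j$. Shift the template by a uniform element of $\mathbb R/B\mathbb Z$. For each shifted point $z$, give round $\lfloor z\rfloor$ to the walker whose interval contains $\{z\}$.

All gaps are at least $1$. Hence different points lie in different rounds, and points in consecutive rounds have nondecreasing fractional parts. The arrangement is therefore valid. By property 2 of Lemma 5, different classes go to different walkers.

In each maximal stretch of empty rounds, keep the first and last round empty. Let $n\le B$ be the total number of other empty rounds. The unused walkers have total rate at least $1/2-B\delta\ge1/3$. By Lemma 3 we can choose exactly $n$ of them, with inclusion probabilities proportional to $\rho_j$ and at most $3B\rho_j<1$. Place them in those $n$ rounds, in increasing order within each stretch.

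A gap of length $G$ initially leaves $G-1$ empty rounds on average, and at most two of them remain empty. The expected number of empty rounds is thus at most the cost of the template.

Let $E$ be the expectation of the number of empty rounds times the indicator that some $S$ is selected. A Bernoulli($\rho_j$) subset of $\mathbb Z_B$ has two points at distance $m$ with probability at most $B\rho_j^2$. Using (4) and $1+\log B\le\log(1/\delta)$, we obtain
$$E\le\sum_SW(S)f(d(S))+\frac38\le BV\sum_{m=2}^B\frac1{m-1}+\frac38\le BV\log\frac1\delta+\frac38 .\tag{5}$$

**Patterns with at least two points.** The probability that $S$ is selected and walker $j$ receives one of its translates is
$$w(S)\,N(S)\,\frac{P_j(S)}{W(S)}=P_j(S).$$
Since $P_j$ is invariant under rotation, after Step 4 walker $j$ has each pattern $S$ with $|S|\ge2$ with probability exactly $P_j(S)$.

**Step 3.** Walker $j$ needs a one-point pattern with probability
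$$\beta_j=B\rho_j(1-\rho_j)^{B-1}\ge B\rho_j/2.$$
Let $\beta_j'$ be the probability that it receives one in Step 2. The single points of the templates contribute at most $3\sum_S|S|P_j(S)\le3(B\rho_j)^2$. The filled stretches contribute at most $3QB\rho_j$. Thus $\beta_j'\le B\rho_j/2\le\beta_j$, and
$$\pi_j=\frac{\beta_j-\beta_j'}{1-Q}\in[0,1].$$

Counting the rounds occupied in Step 2 gives $\sum_j\big(\beta_j'+\sum_S|S|P_j(S)\big)=QB-E$. Also $\beta_j+\sum_S|S|P_j(S)=B\rho_j$. By (1) and (5),
$$\sum_j(\beta_j-\beta_j')=B\sigma-QB+E\le(1-Q)B-1 .$$
So $\sum_j\pi_j\le B-1$. If no $S$ is selected, use Lemma 3 to choose at most $B-1$ walkers with inclusion probabilities $\pi_j$. List them in increasing order and leave the remaining rounds empty. At least one round is empty, so this is valid on the cycle.

After Step 4, each one-point pattern has probability $\beta_j/B$, as required. The empty pattern then has the correct probability as well. ∎

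### E.3 Proofs of Theorem 2 and Corollary 1

Let $\delta=\max_j\rho_j$, with $\sigma$ and $V$ as above. The hypothesis gives $\sigma+V\log(1/\delta)+15000\delta\le1$. Put $T=\lfloor1/(1200\delta)\rfloor$. Then $T\ge12$, $1/T\le1300\delta$, and $\kappa=1+8/T\le2$.

Let $B\in[T,3T]$. The rates $\kappa\rho_j$ are at most $2\delta$, and $2\delta B\le1/200$. Since $V\le\delta$, $\kappa^2-1\le24/T$ and $24\delta\log(1/\delta)\le1$,
$$\kappa\sigma+\kappa^2V\log\frac1{2\delta}+\frac2B\le\sigma+V\log\frac1\delta+\frac{11}T\le1 .$$
Proposition 1 supplies the blocks, and Lemma 2 proves Theorem 2.

For the corollary, take the common rate $p$ with $1/p=k+\log k+15000$. Then $kp\log(1/p)\le\log k$. For $k\ge3$ this holds because $(\log x)/x$ decreases on $[e,\infty)$, and for $k=2$ it is immediate. So Theorem 2 applies. The lower bound is part 2 of Theorem 1. ∎

## F Proof of Theorem 3

The lower bound is part 3 of Theorem 1 for rational $\alpha$, and it is $1/p_k(\alpha)\ge\alpha k$ otherwise. The upper bound for $\alpha=1$ is Corollary 1.

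Fix $\alpha<1$ and an integer $J>10/\alpha$. Put $\varepsilon=1/J$ and $\theta=\theta(\alpha)$. Constants in $O(\cdot)$ depend only on $\alpha$, and $k$ is large in terms of $\alpha$ and $\varepsilon$. We will show that $1/p_k(\alpha)\le\alpha k+(\theta+O(\varepsilon))\log k$.

Let $K=\lceil\varepsilon\log k\rceil$, and choose a prime $n\in[k/(2K),k/K]$. Let $h$ be a multiple of $1/n$ with $\alpha+1/n\le h\le\alpha+2/n<1$. Put $T=\lfloor\alpha n/12\rfloor$ and fix $B\in[T,3T]$. We construct a $B$-block with a common rate $p\le1/(\alpha k)$. Note that $B/h\le n$ and $\lambda:=Bp\le1/(4K)$.

### F.1 Templates

Let $S\subseteq\mathbb Z_B$ with $1\le|S|\le K$. For each $x\in S$, let $G$ be the gap preceding $x$, and take the points
$$x-ih,\qquad 0\le i<\lfloor G/h\rfloor .$$
Together these form the template of $S$ in $\mathbb R/B\mathbb Z$. Its gaps are at least $h$. It has $(B-I)/h$ points, where the *idle time* $I$ is the sum of $G\bmod h$ over the gaps of $S$.

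All fractional parts are multiples of $1/n$. Within one progression they are distinct, because $n$ is prime, $0<hn<n$, and there are at most $n$ terms. So each fractional part occurs at most $K$ times.

Partition the template into *classes*, each with a common fractional part. Every interval $[i/n,(i+1)/n)$ contains at least $K$ of the numbers $j/k$. We can therefore give different classes to different walkers by moving each class forward by less than $1/n$. The separation remains at least $h-1/n\ge\alpha$.

Finally, rotate the circle by a uniform multiple of $1/k$. Each walker now has the former pattern of a uniformly chosen walker, rotated uniformly in $\mathbb Z_B$. Call the equivalence class of a pattern under rotation its *shape*. To obtain a block, it suffices to choose the template and its classes at random so that:

- **(a)** for each shape with at least two points, the expected number of classes of that shape is at least $k$ times its Bernoulli($p$) probability;
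- **(b)** the expected number of points is at least $kBp$.

Indeed, randomly breaking classes into single points before assigning walkers gives equality in (a). Then (b) says that one-point patterns have at least the required probability, and the surplus can be deleted at random.

### F.2 Nested returns

Call a lag $m$ *regular* if $\log^2k\le m\le k/\log^3k$. We construct one random template, the *chain*, which supplies pairs at all regular lags.

If $\alpha=b/a$ in lowest terms, put $\gamma=\gamma'=1/a$. If $\alpha$ is irrational, put $\gamma=2\varepsilon$ and $\gamma'=\varepsilon$. Choose $\log x$ uniformly in $[0,\log k]$ and, independently, $\varphi$ uniformly in $\mathbb R/\alpha\mathbb Z$. Put $x_s=xJ^s$ for $1\le s\le J$.

If $x_1<\log k$ or $x_J>k/\log^2k$, use the template of $\{0\}$ with one-point classes. Otherwise choose each $m_s$ uniformly among the integers in $[x_s,(1+\varepsilon)x_s]$ that lie in the arc $\varphi+s\gamma+[0,\gamma')$ modulo $\alpha$. The number of such integers is $(1+o(1))\varepsilon x_s\gamma'/\alpha$, uniformly in $x$ and $\varphi$. This follows from periodicity for rational $\alpha$ and from equidistribution for irrational $\alpha$. Use the template of $\{m_0,m_1,\dots,m_J\}$, where $m_0=0$. For large $k$ we have $m_J\le B/2$ and $J+1\le K$.

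**Idle time.** For $s\ge2$ we can write $m_s-m_{s-1}=l_s\alpha+e_s$ with an integer $l_s\ge0$. Here $e_s=1/a$ in the rational case, and $e_s\in(\varepsilon,3\varepsilon)$ in the irrational case. Since $l_s(h-\alpha)=O(K/\log^2k)=o(1)$, we get
$$0\le m_s-m_{s-1}-l_sh\le e_s.$$
Each of the two remaining gaps contributes less than $1$, so
$$I\le2+J(\theta+3\varepsilon).\tag{6}$$

**Classes.** For each $s\ge1$, pair the points $-ih$ and $m_s-ih$ for all integers $i$ with
$$m_{s-1}/h\le i\le(m_s-m_{s-1})/h-1 .$$
These points belong to the template, and the ranges of $i$ for different $s$ are disjoint. Leave all other points as one-point classes. Since $m_{s-1}\le\varepsilon(1+\varepsilon)m_s$, the number of pairs of lag $m_s$ is at least
$$(m_s-2m_{s-1})/h-2\ge(1-3\varepsilon)m_s/\alpha.$$

Fix a regular $m$ and an index $s$. The event $x_s\in[m/(1+\varepsilon),m]$ has probability $\log(1+\varepsilon)/\log k$, and on it the lags $m_1,\dots,m_J$ are chosen. Independently, $m$ lies in the prescribed arc with probability $\gamma'/\alpha$. Therefore
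$$\mathbb P(m_s=m)\ge\frac{1-\varepsilon}{m\log k}.$$
Summing over $s$, the expected number of pairs of lag $m$ in the chain is at least $(1-4\varepsilon)J/(\alpha\log k)$.

Condition (a) requires at most $kBp^2\le B/(\alpha^2k)$ such pairs. It therefore holds for all regular lags if we use the chain with probability
$$w_0=\frac{B\log k}{(1-4\varepsilon)J\alpha k}\le\frac1{4(1-4\varepsilon)}<\frac12 .\tag{7}$$

### F.3 The remaining patterns

Let $S$ have $r$ points and smallest gap $d$. Suppose that $3\le r\le K$, or that $r=2$ and $d$ is not regular. Use the template of $S$ with probability $kp^r/d$. Each of its progressions has at least $d$ points, so we may take $S-ih$ for $0\le i<d$ as classes and leave the other points single. If instead $r>K$, then with probability $kp^r$ give $S$ to one walker and use no other points. These choices ensure (a) for all remaining shapes.

A set $S$ is determined by the start of a smallest gap, the value $d$, and $r-2$ further gaps. Hence $\sum_{|S|=r}1/d\le B^{r-1}(1+\log B)$. The lags up to $B$ that are not regular have harmonic sum $O(\log\log k)$. So the sum of $r\cdot kp^r/d$ over the sets of the first kind is
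$$O(\lambda^2\log k+\lambda\log\log k)=o(1).$$
This bounds both their total probability and their contribution to the expected idle time.

The sets with $r>K$ have total probability at most $k\sum_{r>K}\lambda^r\le k(4K)^{-K}=o(1/k)$. Charge them an idle time of $B\le k$, which contributes $o(1)$. With the remaining probability, use the template of $\{0\}$ with one-point classes.

### F.4 The rate

By (6) and (7), and since $1/B=O(K/k)$,
$$\frac{\mathbb EI}B\le\frac{w_0J(\theta+3\varepsilon)+3}{B}\le\frac{(\theta+O(\varepsilon))\log k}{\alpha k}.$$
Condition (b) holds if $1/p\ge kh/(1-\mathbb EI/B)$. Since $kh\le\alpha k+4K$, it holds for all $B\in[T,3T]$ with a single rate $p$ satisfying
$$1/p=\alpha k+(\theta+O(\varepsilon))\log k .$$

For large $k$ we have $kp\le1/\alpha\le T$ and $Tp\le1/100$. Lemma 2 shows that the common rate $p/(1+8/T)$ is $\alpha$-feasible. Its reciprocal exceeds $1/p$ by $O(k/T)=O(\varepsilon\log k)$. Letting $J\to\infty$ completes the proof. ∎
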